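# Penalized Quantile Regression with Correlated Effects: A Counterexample and a Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 1 of Harding and Lamarche (2015) compares two $\ell_1$-penalized quantile regression estimators for panel data. This paper shows that the theorem is false as stated. In an example satisfying its assumptions, both covariance formulas and both strict inequalities fail. We give a short proof of a corrected theorem for one quantile, independent errors, locally regular densities and a penalty of order at most $\sqrt T$. It covers the estimator that shrinks the whole individual effect and the unpenalized estimator. It also covers the penalized correlated effects estimator when the covariate histories are linearly independent or each individual's errors are identically distributed. The incidental parameters are controlled at the true slope only, by optional stopping or by a permutation argument.

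*JEL: C21, C23*

*Keywords: Shrinkage, Panel Data, Rank Scores, Optional Stopping*

## 1. Introduction

A panel quantile model has one intercept per individual, and no differencing removes these intercepts. Shrinking them is an appealing way to limit the noise they bring. To judge whether shrinkage helps, one needs the distribution of the slope estimator as the number of intercepts grows.

The penalized estimator is due to Koenker (2004), and Lamarche (2010) studies its tuning. Harding and Lamarche (2015), henceforth HL, shrink only the part of each effect that the covariate history leaves unexplained. Their Theorem 1 asserts that this removes a bias at the price of a larger variance. Their argument uses Bahadur expansions of the nuisance parameters and refers to the two earlier papers for the remainders. Lamarche and Parker (2023) develop inference when the shrinkage becomes asymptotically unimportant.

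More is known without a penalty. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) control the remainders by empirical process methods. The work closest to ours is that of Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026). They write the profiled score as a rank statistic, compute its mean through beta distributions, and conclude by convexity. They find the leading incidental parameter bias, which we only bound. They also observe that the score is exactly centered when the errors are independent of the covariates. We take the outline of rank scores followed by convexity from these two papers.

HL's theorem cannot be proved at full strength, because it is false (Proposition 1). This paper proves a replacement, with the restrictions listed in Section 3, using two simplifications.

First, when the effects are fitted separately, each fitted effect is a stopping time if the individual's errors are revealed in increasing order. This holds with or without the penalty, and optional stopping then bounds the mean and variance of the remainder. When the penalty couples individuals and the errors are identically distributed over time, the variance formula for a random permutation does the same job.

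Second, these bounds are needed only at the true slope, since a likelihood ratio inequality carries them to nearby slopes. The proof therefore needs no consistency step, no Bahadur expansion of the effects, no empirical process inequality and no exact law of an order statistic.

The tools are classical. The dual variables are the regression rank scores of Gutenbrunner and Jurečková (1992). The martingale is the usual one of survival analysis (Fleming and Harrington 1991). The permutation formula is in Hájek and Šidák (1967), and the use of Le Cam's contiguity to linearize a rank statistic follows Jurečková (1969).

Section 2 defines the estimators. Section 3 states the corrected theorem, Section 4 gives the counterexample, and Section 5 concludes. The Appendix contains the formal assumptions and all proofs.

## 2. Models and Estimators

Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$, let
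$$y_{it}=x_{it}'\beta+\alpha_i+u_{it},\qquad \alpha_i=x_i'\gamma+a_i,\qquad P(u_{it}\le0)=\tau .$$
Here $x_i=(x_{i1}',\dots,x_{iT}')'$, and $D$ denotes the $N\times pT$ matrix with rows $x_i'$. The covariates $x_{it}\in\mathbb R^p$ are nonrandom. They contain no constant, since a constant would make the matrix $\Sigma_0$ in HL's Assumption 3 singular. The design, the distributions and $\gamma$ may vary with the sample size. Limits are taken as $N$ and $T=T_N$ tend to infinity, and $n=NT$.

Write $\psi_\tau(u)=\tau-1\{u\le0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. For a subspace $V\subseteq\mathbb R^N$ and $\lambda_T\ge0$, consider
$$\min_{b\in\mathbb R^p,\ \theta\in\mathbb R^N,\ g\in V}\ \sum_{i,t}\rho_\tau(y_{it}-x_{it}'b-\theta_i)+\lambda_T\sum_i\rho_{1/2}(\theta_i-g_i).\tag{2.1}$$
The penalty $\rho_{1/2}(a)=|a|/2$ is the one in HL's appendix. Using $|a|$ instead only doubles $\lambda_T$. Each estimator is the slope of any measurable solution of (2.1):

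- $\tilde\beta(\tau,\lambda)$ has $V=\{0\}$, and shrinks $\alpha_i$.
- $\hat\beta(\tau,\lambda)$ has $V$ equal to the column space of $D$, and shrinks $a_i$.
- $\hat\beta(\tau,0)$ has $V=\mathbb R^N$, which removes the penalty.

## 3. Asymptotic Bias and Variance

Assumptions 1–6 in the Appendix parallel those of HL. The errors and effects are independent, with densities $f_{it}$ and $\pi_i$ that are positive and Lipschitz near zero. The number of individuals grows at most polynomially in $T$, and $\lambda_T/\sqrt T\to\lambda<\infty$. Define
$$\tilde x_i=\frac{\sum_t f_{it}(0)x_{it}}{\sum_t f_{it}(0)},\qquad z_{it}=x_{it}-\tilde x_i,$$
$$H_1=\lim\frac1n\sum_{i,t}f_{it}(0)z_{it}z_{it}',\qquad J_0=\lim\frac{\tau(1-\tau)}n\sum_{i,t}z_{it}z_{it}',$$
$$J_{2N}=\frac1n\sum_i\operatorname{Var}\{\psi_{1/2}(\alpha_i)\}\,\tilde x_i\tilde x_i',\qquad J_{3N}=\frac1n\sum_i\pi_i(0)\,\tilde x_i\tilde x_i' .$$
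We allow two kinds of design. In an *ordinary* design, $\sum_i\|\tilde x_i\|^2=O(N)$. In a *large-means* design, this sum has order $NT$, as HL's Assumption 3 requires when read as printed. Put
$$A_N=H_1+\lambda_TJ_{3N},\qquad \Omega_N=A_N^{-1}(J_0+\lambda_T^2J_{2N})A_N^{-1},\qquad \Omega_0=H_1^{-1}J_0H_1^{-1}.$$

For nonrandom $\mu_N$, say that an estimator $b$ is $\mathrm{AN}(\mu_N,\Omega_N)$ if both of the following hold:

- Along every subsequence on which $(\mu_N,\Omega_N)\to(\mu,\Omega)$, we have $\sqrt n(b-\beta)\rightsquigarrow\mathcal N(\mu,\Omega)$.
- Along every subsequence on which $\|\mu_N\|\to\infty$, we have $\sqrt n\|b-\beta\|\to\infty$ in probability.

**THEOREM 1.** *Let Assumptions 1–6 hold.*

*(a) The estimator $\tilde\beta(\tau,\lambda)$ is $\mathrm{AN}(\tilde\mu_N,\Omega_N)$, where*
$$\tilde\mu_N=A_N^{-1}\frac{\lambda_T}{\sqrt n}\sum_i\tilde x_i\,E\psi_{1/2}(\alpha_i)+O\big(\sqrt{N/T}\big).$$

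*(b) The estimator $\hat\beta(\tau,0)$ is $\mathrm{AN}(\hat\mu_N,\Omega_0)$, where $\hat\mu_N=O(\sqrt{N/T})$. If $D$ has rank $N$, so is $\hat\beta(\tau,\lambda)$.*

*(c) Suppose that $u_{i1},\dots,u_{iT}$ are identically distributed for each $i$. Then, for every $D$, both $\sqrt n(\hat\beta(\tau,\lambda)-\beta)$ and $\sqrt n(\hat\beta(\tau,0)-\beta)$ converge in law to $\mathcal N(0,\Omega_0)$.*

The rank condition in (b) holds for Lebesgue-almost every design when $pT\ge N$. Part (c) allows $N$ to be any power of $T$. It is a quantile counterpart of Mundlak's (1978) observation that controlling for individual means reproduces the within estimator. The comparison sought by HL now reads as follows.

**COROLLARY 1.** *Let Assumptions 1–6 hold with an ordinary design, $\lambda>0$ and $N/T\to0$. Suppose that $D$ has rank $N$ or that the errors are as in Theorem 1(c). Suppose also that $TJ_{2N}\to K$, positive definite, and that $N^{-1/2}\sum_i\tilde x_iE\psi_{1/2}(\alpha_i)\to s_0$. Then*
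$$\sqrt n(\tilde\beta(\tau,\lambda)-\beta)\rightsquigarrow\mathcal N\big(\lambda H_1^{-1}s_0,\ \Omega_0+\lambda^2H_1^{-1}KH_1^{-1}\big),$$
*while the corresponding limit for both $\hat\beta(\tau,\lambda)$ and $\hat\beta(\tau,0)$ is $\mathcal N(0,\Omega_0)$.*

In this setting HL's ranking of the biases holds exactly when $s_0\ne0$, and their ranking of the variances is reversed.

Theorem 1 has three limitations:

- It concerns one quantile, as does HL's comparison, and not their joint fit of several quantiles.
- It does not cover $\hat\beta(\tau,\lambda)$ when $D$ has rank below $N$ and the error laws also vary over time.
- When the normalized bias diverges, it gives no limit law around a moving center.

## 4. A Counterexample

HL's Theorem 1 asserts, for $\lambda>0$, that
$$\begin{aligned}\operatorname{Avar}\tilde\beta(\tau,\lambda)&=(H_1+\lambda J_3)^{-1}(J_0+\lambda^2J_2)(H_1+\lambda J_3)^{-1},\\ \operatorname{Avar}\hat\beta(\tau,\lambda)&=(\Sigma_1+\lambda J_3)^{-1}(J_0+\lambda^2J_2)(\Sigma_1+\lambda J_3)^{-1}.\end{aligned}\tag{4.1}$$
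It also asserts that the first matrix is strictly smaller, and that $\tilde\beta$ has nonzero asymptotic bias while $\hat\beta$ has none. Their matrices are
$$J_2=\lim\frac1{4n}\sum_i\tilde x_i\tilde x_i',\qquad J_3=\lim\frac{f_a(0)}n\sum_i\tilde x_i\tilde x_i',$$
where $f_a$ is the density of the independent, identically distributed, median-zero $a_i$. Their $\Sigma_1$ is $H_1$ with the density weights multiplied by $I-\Lambda$, for a diagonal matrix $\Lambda$ built from the leverages of $D$.

**PROPOSITION 1.** *Let $p=1$, $\tau=1/2$, $T$ even, $N=T^2$ and $\lambda_T=\sqrt T$. Let $u_{it}\sim\mathcal U[-1,1]$ and $a_i\sim\mathcal U[-2,2]$ be mutually independent, and set*
$$x_{it}=\sqrt T+\sqrt T\,1\{t\equiv i \bmod T\},\qquad \gamma_t=(-1)^t/\sqrt T .$$
*Then HL's Assumptions 1–6 hold with $\lambda=1$, and both expressions in (4.1) equal $8/9$. However,*
$$\sqrt n(\tilde\beta(\tau,1)-\beta)\rightsquigarrow\mathcal N(0,3),\qquad \sqrt n(\hat\beta(\tau,1)-\beta)\rightsquigarrow\mathcal N(0,1).$$

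Normalizing $J_2$ and $J_3$ by $N$ instead of $n$ does not rescue (4.1). With that convention and $x_{it}=1+\sqrt T\,1\{t\equiv i\bmod T\}$, both formulas again give $8/9$, while the true variances are $7/4$ and $1$.

There are two causes. The penalty contributes curvature $\lambda_TJ_{3N}$ and variance $\lambda_T^2J_{2N}$. Since $J_{2N}$ and $J_{3N}$ have the same order, these cannot both have finite nonzero limits when $\lambda_T\to\infty$. The first formula in (4.1) has the right shape, but it needs $\lambda_T$ in place of $\lambda$. For the second formula, the unpenalized term $x_i'\gamma$ absorbs the individual means, through which the penalty would otherwise act on the slope.

## 5. Conclusions

At a single quantile with independent errors, the limit theory above rests on two moment bounds at the true slope. Under the conditions of Theorem 1(b) or (c), the correlated effects estimator has the same first-order behavior as the fixed effects estimator. Any gain from its tuning parameter in those cases is therefore of higher order. Under the conditions of Corollary 1, shrinking the whole effect strictly increases the asymptotic variance.

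## Appendix A. Technical Appendix

Fix $\eta>0$. The letters $c$ and $C$ denote positive constants that do not depend on $i,t,N,T$ and may change between lines. A random variable is *regular* if it has no atoms and has on $[-2\eta,2\eta]$ a $C$-Lipschitz density with values in $[c,C]$. Write $\operatorname{clip}(x;a,b)=\min\{\max\{x,a\},b\}$. To *censor* $x$ is to replace it by $\operatorname{clip}(x;-\eta,\eta)$.

### A.1. Three lemmas

**LEMMA 1.** *Let $u_1,\dots,u_T$ be independent and regular, with densities $f_t$. Let the real numbers $z_t$ satisfy $\sum_tz_tf_t(0)=0$, and put $\sigma^2=T^{-1}\sum_tz_t^2$. Let $\mathcal F_r$ be generated by the events $\{u_t\le s\}$, $s\le r$, and by a variable independent of the errors. Let $q$ be an $(\mathcal F_r)$-stopping time with $P(|q|>r)\le Ce^{-cTr^2}$ for $0\le r\le\eta$. Then*
$$W=\sum_tz_t\big(1\{u_t\le q\}-1\{u_t\le0\}\big)$$
*satisfies $|EW|\le C\sigma$ and $EW^2\le C\sigma^2\sqrt T$.*

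*Proof.* Censoring $q$ changes $W$ by at most $T\sigma$, on an event of probability at most $Ce^{-cT}$. So assume $|q|\le\eta$.

The hazards $h_t(r)=f_t(r)/P(u_t>r)$ are bounded on $[-\eta,\eta]$. On this interval the processes
$$M_t(s)=1\{-\eta<u_t\le s\}-\int_{-\eta}^sh_t(r)1\{u_t>r\}\,dr$$
are bounded orthogonal martingales, and the predictable variation of each is the integral shown (Fleming and Harrington 1991, Chapters 1–2). With $M=\sum_tz_tM_t$,
$$W=M(q)-M(0)+\int_0^qB(r)\,dr,\qquad B(r)=\sum_tz_th_t(r)1\{u_t>r\}.$$
By optional stopping, $M(q)-M(0)$ has mean zero. Its second moment is the expected predictable variation between $\min(q,0)$ and $\max(q,0)$, which is at most $CT\sigma^2E|q|\le C\sigma^2\sqrt T$.

Next, $|EB(r)|=|\sum_tz_t(f_t(r)-f_t(0))|\le C\sigma T|r|$. The summands of $B(r)$ are independent and bounded by $C|z_t|$, so $\|B(r)-EB(r)\|_{L^4}\le C\sigma\sqrt T$. The inequalities of Minkowski and Hölder give
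$$\Big\|\int_0^qB(r)\,dr\Big\|_{L^2}\le\int_{-\eta}^{\eta}\|B(r)\|_{L^4}\,P(|q|>|r|)^{1/4}dr\le C\sigma\int_{\mathbb R}(\sqrt T+T|r|)e^{-cTr^2}dr\le C\sigma.\qquad\square$$

**LEMMA 2.** *Let $\xi$ have independent regular coordinates, and let $d$ be nonrandom with $|d_k|\le\eta$. Suppose that membership of a Borel set $\mathcal B$ depends on the coordinates with $d_k\neq0$ only through their censored values. Then*
$$P(\xi-d\in\mathcal B)^2\le e^{C\|d\|^2}P(\xi\in\mathcal B).$$

*Proof.* The likelihood ratio of the censored $\xi_k-d_k$ to the censored $\xi_k$ is $1+O(|d_k|)$. On $(-\eta,\eta)$ this follows from regularity. At $\pm\eta$, masses of at least $c\eta$ change by at most $C|d_k|$. The ratio has mean one, so its second moment is at most $1+Cd_k^2$. Multiply over $k$ and apply the Cauchy–Schwarz inequality. $\square$

**LEMMA 3.** *Let $G_N$ be random convex functions on $\mathbb R^p$, with minimizers $\hat\delta_N$ and subgradients $-\Psi_N(\delta)$. Suppose that, for each $\delta$,*
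$$\Psi_N(\delta)=m_N+S_N-A\delta+o_p(1),$$
*where $m_N$ is nonrandom, $S_N=O_p(1)$ and $A$ is symmetric positive definite. If $m_N$ is bounded, then $\hat\delta_N=A^{-1}(m_N+S_N)+o_p(1)$. If $\|m_N\|\to\infty$, then $\|\hat\delta_N\|\to\infty$ in probability.*

*Proof.* Cut the segment from $0$ to $\delta$ into $k$ equal pieces, and bound each increment of $G_N$ by the subgradients at its ends. This places $G_N(\delta)-G_N(0)+\delta'(m_N+S_N)$ between $\frac12(1\pm\frac1k)\delta'A\delta+o_p(1)$. It therefore converges in probability to $\frac12\delta'A\delta$. Pointwise convergence in probability of convex functions to a nonrandom finite limit is uniform on compact sets (Pollard 1991).

If $m_N$ is bounded, then $\delta^*=A^{-1}(m_N+S_N)$ is tight. With probability tending to one, $G_N$ exceeds $G_N(\delta^*)$ on the sphere of any given radius about $\delta^*$, and convexity puts every minimizer inside it. If $\|m_N\|\to\infty$, then with probability tending to one a unit step in the direction of $m_N$ lowers $G_N$ from every point of any given ball. $\square$

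### A.2. Assumptions and proofs

**ASSUMPTION 1.** *The $u_{it}$ are independent and regular, with $P(u_{it}\le0)=\tau$.*

**ASSUMPTION 2.** *The $\alpha_i$ are regular, mutually independent, and independent of the errors.*

**ASSUMPTION 3.** *The limits $H_1$ and $J_0$ exist and are positive definite. One of the following holds:*

- *Ordinary design: $\sum_i\|\tilde x_i\|^2=O(N)$ and $\max_i\|\tilde x_i\|=o(\sqrt N)$.*
- *Large means: $n^{-1}\sum_i\tilde x_i\tilde x_i'$ has a positive definite limit.*

**ASSUMPTION 4.** $\max_{i,t}\|x_{it}\|=o(\sqrt n)$.

**ASSUMPTION 5.** *$N^{c_0}/T\to0$ for some $c_0>0$.*

**ASSUMPTION 6.** $\lambda_T/\sqrt T\to\lambda\in[0,\infty)$.

Assumption 1 is HL's density condition, read on a fixed neighborhood of the quantile. Assumption 2 holds for their $a_i$ when the locations $x_i'\gamma$ stay near zero, as their proof supposes.

**Proof of Theorem 1.** When $D$ has rank $N$, its column space is $\mathbb R^N$. So in (b) it suffices to treat $V=\mathbb R^N$.

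*Step 1: the exact score.* Put $w_{it}=u_{it}-z_{it}'\delta/\sqrt n$ and $e_i=\alpha_i-\tilde x_i'\delta/\sqrt n$. Substitute $b=\beta+\delta/\sqrt n$ and $\theta_i=e_i+s_i$ in (2.1). The normalized estimator then minimizes the convex function
$$G(\delta)=\min_{s\in\mathbb R^N,\ g\in V}\ \sum_{i,t}\rho_\tau(w_{it}-s_i)+\lambda_T\sum_i\rho_{1/2}(e_i+s_i-g_i).$$
In (b) and (c) the vector $(\tilde x_i'\delta)_i$ lies in $V$. In (c) this is because $\tilde x_i$ is the time average of $x_{it}$. The vector can thus be absorbed into $g$. In these two cases we replace $\tilde x_i$ by zero from now on, leaving $z_{it}$ unchanged, so that $e=\alpha$, $A_N=H_1$ and $\Omega_N=\Omega_0$.

The minimum defining $G$ is a linear program. At a solution there are multipliers satisfying
$$\phi_{it}\in\partial\rho_\tau(w_{it}-s_i),\quad v_i\in\lambda_T\,\partial\rho_{1/2}(e_i+s_i-g_i),\quad \sum_t\phi_{it}=v_i,\quad v\perp V.\tag{A.1}$$
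When the subgradient inequalities are added, the terms in $s$ and $g$ cancel. Hence $-\Psi(\delta)\in\partial G(\delta)$, where
$$\Psi(\delta)=n^{-1/2}\Big(\sum_{i,t}z_{it}\phi_{it}+\sum_i\tilde x_iv_i\Big).$$
The multipliers are the dual solutions and form a compact convex set. Choose $v$ of least norm. This choice is unchanged when the $w_{it}$ are permuted within individuals.

Let $\kappa_i=\tau T-v_i$, so that $|\kappa_i-\tau T|\le\lambda_T/2$. The numbers $\tau-\phi_{it}$ lie in $[0,1]$, equal one when $w_{it}<s_i$, equal zero when $w_{it}>s_i$, and sum to $\kappa_i$. For fixed $\delta$ there are almost surely no ties. With $R_{it}$ the rank of $w_{it}$ within individual $i$, it follows that
$$\#\{t:w_{it}<s_i\}\le\kappa_i\le\#\{t:w_{it}\le s_i\},\qquad \tau-\phi_{it}=\int_0^11\{R_{it}\le\kappa_i+\omega\}\,d\omega.\tag{A.2}$$
In (b), $v=0$. In (a), applying (A.1) and (A.2) to the cases $s_i>-e_i$, $s_i<-e_i$ and $s_i=-e_i$ gives
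$$\kappa_i=\operatorname{clip}\big(\#\{t:w_{it}\le-e_i\};\ \tau T-\lambda_T/2,\ \tau T+\lambda_T/2\big).\tag{A.3}$$

Write $\Psi=L+\Delta$, where
$$L(\delta)=n^{-1/2}\Big(\sum_{i,t}z_{it}\psi_\tau(w_{it})+\lambda_T\sum_i\tilde x_i\psi_{1/2}(e_i)\Big).$$
Set $\sigma_i^2=T^{-1}\sum_t\|z_{it}\|^2$, $r_N^2=n^{-1}\sum_i\|\tilde x_i\|^2$ and $\ell_N=1+\lambda_Tr_N$. Assumption 3 gives $\sum_i\sigma_i^2=O(N)$ and $r_N=O(1)$.

*Step 2: the remainder at $\delta=0$.* We show that
$$\|E\Delta(0)\|\le C\ell_N\sqrt{N/T},\qquad E\|\Delta(0)-E\Delta(0)\|^2\le C\ell_N^2/\sqrt T,\tag{A.4}$$
and that $E\Delta(0)=0$ in (c). We have
$$\sqrt n\,\Delta(0)=\sum_iW_i+\sum_i\tilde x_i\{v_i-\lambda_T\psi_{1/2}(\alpha_i)\},\qquad W_i=\sum_tz_{it}\{\phi_{it}-\psi_\tau(u_{it})\}.$$
Let $\nu_i(r)=\#\{t:u_{it}\le r\}$. For $0\le r\le\eta$, regularity gives $E\nu_i(r)\ge\tau T+cTr$ and $E\nu_i(-r)\le\tau T-cTr$. Since $\lambda_T=O(\sqrt T)$, Hoeffding's inequality yields
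$$P\{\nu_i(r)\le\tau T+\lambda_T/2+1\}+P\{\nu_i(-r)\ge\tau T-\lambda_T/2-1\}\le Ce^{-cTr^2}.\tag{A.5}$$

In case (a), fix $\omega\in[0,1)$ and let $k_\pm=\lfloor\tau T\pm\lambda_T/2+\omega\rfloor$. These integers lie in $[1,T]$ for large $T$. With $u_{i(k)}$ the order statistics, put
$$q=\operatorname{clip}\big(-\alpha_i;\ u_{i(k_-)},\ u_{i(k_+)}\big).$$
When $\alpha_i$ is known from the start, all three arguments are stopping times, and hence so is $q$. By (A.5), it has the tail bound required in Lemma 1.

By (A.3), $\nu_i(q)=\lfloor\kappa_i+\omega\rfloor$, so the integrand in (A.2) is $1\{u_{it}\le q\}$. Also $\sum_tz_{it}f_{it}(0)=0$. Applying Lemma 1 to each coordinate and averaging over $\omega$ gives
$$\|EW_i\|\le C\sigma_i,\qquad E\|W_i\|^2\le C\sigma_i^2\sqrt T.$$
The difference $v_i-\lambda_T\psi_{1/2}(\alpha_i)$ is at most $\lambda_T$ in absolute value. By (A.3) and (A.5), it is nonzero with probability at most
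$$C\,E\exp\{-cT\min(|\alpha_i|,\eta)^2\}\le C/\sqrt T .$$
Individuals are independent, $\sum_i\sigma_i\le CN$, and $\sum_i\|\tilde x_i\|\le r_N\sqrt{nN}$. Summing means and variances gives (A.4). Case (b) is the same calculation with $\lambda_T$ replaced by zero.

In case (c), condition on $\alpha$ and on all the order statistics. This fixes $v$ and leaves the rank vectors independent uniform permutations. By (A.2), $W_i=\sum_tz_{it}d_i(R_{it})$, where the numbers $d_i(k)$ are fixed, have a common sign, are bounded by one, and sum to $\nu_i(0)-\kappa_i$.

Since $\sum_tz_{it}=0$, the $W_i$ are conditionally centered. They are also conditionally independent, and hence uncorrelated. With $\bar d_i$ the average of the $d_i(k)$, the conditional second moment of $W_i$ is
$$\frac1{T-1}\sum_t\|z_{it}\|^2\sum_k(d_i(k)-\bar d_i)^2\le2\sigma_i^2\,|\nu_i(0)-\kappa_i|.$$
As $E|\nu_i(0)-\kappa_i|\le\sqrt T+\lambda_T/2$, this gives (A.4) with $E\Delta(0)=0$.

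*Step 3: the remainder at any fixed $\delta$.* Let $\mathcal E$ be the set of arrays $w$ such that, for all $i$,
$$\#\{t:w_{it}\le-\eta\}<\tau T-\lambda_T/2,\qquad \#\{t:w_{it}<\eta\}>\tau T+\lambda_T/2.$$
Membership depends only on the censored array. By (A.5) and Assumption 5, $P(u\notin\mathcal E)\le CNe^{-cT}\to0$.

On $\mathcal E$, the inequalities in (A.2) force $|s_i|<\eta$. Conditions (A.1) are then unaffected by censoring $w$. In case (a), where $g=0$, they are also unaffected by censoring $e$. In the other cases $e=\alpha$ is not shifted. Censoring does not change $L$ either. Thus, on $\mathcal E$, the remainder $\Delta(\delta)$ is a function of $(w,e)$ that is the same for every $\delta$ and uses the shifted coordinates only through their censored values.

The shift from $(u,\alpha)$ to $(w,e)$ has bounded Euclidean norm by Assumption 3. Its largest coordinate in absolute value, $\epsilon_N$, tends to zero by Assumption 4. For $\varepsilon>0$, apply Lemma 2 to the set on which $w\notin\mathcal E$ or $\|\Delta-E\Delta(0)\|>\varepsilon\ell_N$. Its probability at $\delta=0$ tends to zero by (A.4). Therefore
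$$\Delta(\delta)=E\Delta(0)+o_p(\ell_N).$$

*Step 4: the limit law.* For regular $\xi$ with density $f$ and small $d$, the difference $1\{\xi\le0\}-1\{\xi\le d\}$ has mean $-f(0)d+O(d^2)$ and variance $O(|d|)$. So $L(\delta)-L(0)$ has mean $-A_N\delta+o(\ell_N)$ and variance $O(\epsilon_N\ell_N^2)$. With $S_N=L(0)-EL(0)$, we obtain
$$\Psi(\delta)=E\Psi(0)+S_N-A_N\delta+o_p(\ell_N).$$
The vector $S_N$ is a sum of independent centered terms, with covariance $J_0+\lambda_T^2J_{2N}+o(1)$, which is $O(\ell_N^2)$.

In (b), in (c), and in (a) with an ordinary design, $\ell_N$ is bounded. In (a) with large means, $\ell_N$ and the eigenvalues of $A_N$ all have order $1+\lambda_T$. In every case, the eigenvalues of $A_N/\ell_N$ stay bounded away from zero and infinity. By Assumptions 3, 4 and 6, the summands of $S_N/\ell_N$ are uniformly $o(1)$.

Any subsequence has a further subsequence on which $A_N/\ell_N$ and $\operatorname{Var}(S_N)/\ell_N^2$ converge. Along it, apply Lindeberg's central limit theorem to $S_N/\ell_N$ and Lemma 3 to $G/\ell_N$. The estimator is therefore $\mathrm{AN}(\mu_N,\Omega_N)$, with
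$$\mu_N=A_N^{-1}E\Psi(0)=A_N^{-1}\Big(\frac{\lambda_T}{\sqrt n}\sum_i\tilde x_iE\psi_{1/2}(\alpha_i)+E\Delta(0)\Big).\tag{A.6}$$
Since $\|A_N^{-1}\|\le C/\ell_N$, Step 2 gives the biases stated in (a), (b) and (c). $\square$

**Proof of Corollary 1.** In an ordinary design, $J_{3N}=O(1/T)$, so $A_N\to H_1$. Moreover, $\lambda_T^2J_{2N}\to\lambda^2K$, $\tilde\mu_N\to\lambda H_1^{-1}s_0$ and $\hat\mu_N\to0$. Apply Theorem 1. $\square$

**Proof of Proposition 1.** Direct calculation gives
$$\alpha_i=(-1)^i+a_i,\qquad \tilde x_i=\sqrt T+T^{-1/2},\qquad \sum_tz_{it}^2=T-1.$$
Hence $H_1=1/2$ and $J_0=J_2=J_3=1/4$.

The matrix $D$ consists of $T$ stacked copies of the invertible matrix $\sqrt T(I+\mathbf 1\mathbf 1')$. It has full column rank, and every row has leverage $1/T$. Since all $f_{it}(0)$ equal $1/2$, HL's $\Lambda$ is a multiple of the identity that tends to zero. Thus $\Sigma_1=1/2$, their Assumption 3 holds, and both expressions in (4.1) equal $8/9$.

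The densities are constant on their supports, $\max_{i,t}|x_{it}|/\sqrt n=2/\sqrt N$, and $N^{1/4}/T\to0$. So HL's other assumptions hold, and ours hold with $\eta=1/4$.

Theorem 1(c) gives the limit $\mathcal N(0,1)$ for $\hat\beta$. For $\tilde\beta$, the probability $P(\alpha_i\le0)$ is $1/4$ or $3/4$, and $\pi_i(0)=1/4$. Hence $J_{2N}\to3/16$, $J_{3N}\to1/4$ and $\Omega_N\to3$.

By (A.6), it remains to show that $E\Psi(0)=0$. Given $\alpha$ and the order statistics, the ranks are uniform, so $E\sum_tz_{it}\phi_{it}=0$. Changing the signs of $\alpha_i$ and of all the $u_{it}$ exchanges the laws of odd and even individuals. By (A.3), it also changes the sign of $v_i$. Since $N$ is even and $\tilde x_i$ does not depend on $i$, we get $\sum_i\tilde x_iEv_i=0$.

For the variant in Section 4, $\alpha_i$, $z_{it}$ and the leverages are unchanged, while $\tilde x_i=1+T^{-1/2}$. The design is ordinary, and $\Omega_N\to4(1/4+3/16)=7/4$. The rest of the argument is the same. $\square$
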